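# Matrix Sensing with Kernel Loss: The Critical Bandwidth for Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Ma (2025) proposed a kernel estimate of the residual log-likelihood as a loss for matrix sensing and studied when its spurious local minima disappear. We settle this question for Gaussian measurements, up to logarithmic factors. For an $n\times n$ matrix of rank $r$ and unit norm, observed through $m$ measurements, the critical bandwidth is $(nr/m)^{2/3}$. At or below it, the factorized loss has $m^{\Omega(nr)}$ local minimizers of relative error $1-o(1)$. This happens even without noise, while the restricted isometry constant tends to zero. A polylogarithmic factor above it, every second-order critical point of bounded norm is accurate, and is exact for noiseless data. For bounded rank and noise of constant level, we also determine the error of the worst local minimizer. As the bandwidth $h$ shrinks, it moves from the minimax rate to $nr/(mh)$ and then jumps to a constant. Global minimizers stay accurate throughout.

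## 1 Introduction

Matrix sensing is a basic model for the recovery of low-rank structure from few observations (Recht et al., 2010). A positive semidefinite matrix $M^*\in\mathbb R^{n\times n}$ of rank $r$ is to be estimated from
$$y_i=\langle A_i,M^*\rangle+w_i,\qquad i=1,\dots,m .$$
Following Burer and Monteiro (2003), one substitutes $M=XX^\top$ with $X\in\mathbb R^{n\times r}$ and minimizes a loss by local search.

For the mean squared error (MSE), the resulting landscape is well understood. The restricted isometry property (RIP) excludes spurious local minima (Bhojanapalli et al., 2016; Ge et al., 2017), and the sharp constant is $1/2$ (Zhang, 2021). Ma and Sojoudi (2023) treat general noisy objectives, and McRae and Zhang (2026) give sharp results for regularized least squares.

Song and Ma (2025) replace the MSE by the kernel loss of Wang, Zhou and Lin (2023), which involves a bandwidth $h$. Their Theorem 4.1 states that local minimizers have error $O(\max\{1,\epsilon e^{-\epsilon^2}/h^2\})$ when $\|w\|\le\epsilon$. Their Lemma 5.1 links the admissible RIP constant to $h$, and reports a value near $1/3$ for one choice of $h$. Can the constant term be removed, and how must the RIP constant really depend on $h$? Small bandwidths matter most here, since Wang, Zhou and Lin recommend them on the strength of an analysis of global minimizers.

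Existing landscape theory does not answer these questions. Results on empirical risks (Mei et al., 2018; Montanari and Saeed, 2026) concern averages of independent terms, whereas the kernel loss couples all residuals. The spurious entropy minima of Vrins et al. (2007) come from multimodal populations, whereas our population loss has none. Bickel et al. (2018) and Montanari and Zhou (2022) show that Gaussian data have non-Gaussian projections. That effect drives our construction, but it does not by itself produce a local minimum of a loss with a signal. The closest result is due to Wang, Díaz and Jiang (2026), who find spurious minima near the population saddles of robust phase retrieval. They work in fixed dimension, obtain a constant probability, and rely on the kinks of a nonsmooth loss.

We prove three things, where $\delta=\sqrt{nr/m}$ is the order of the RIP constant.

1. Local minimizers of constant error exist when $\delta\ge h^{3/4}$ and disappear when $\delta\le h^{3/4}/\log^3m$.
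2. Near $M^*$, at noise level $\sigma$, critical points have error at most $\sigma\delta+\sigma^2\delta^2/h$ up to logarithms. The second term is attained.
3. Adding a fixed proportion of the MSE, as in the combined loss of Song and Ma, changes neither conclusion.

Our proofs do not use the theorems of Song and Ma.

## 2 Preliminaries

### 2.1 The Kernel Loss

Let $\mathcal A(M)=(\langle A_i,M\rangle)_{i\le m}$ and $K(x)=e^{-x^2/h^2}$. The loss is
$$\hat g(M)=\phi(\mathcal A(M)-y),\qquad \phi(z)=-\frac1m\sum_{i=1}^m\log\Big(\frac1m\sum_{j=1}^mK(z_i-z_j)\Big).$$
Local minimizers and critical points refer to $X\mapsto\hat g(XX^\top)$. A critical point is *second-order* if its Hessian is positive semidefinite. We write $\mathcal M$ for the positive semidefinite matrices of rank at most $r$, and set
$$d=nr,\qquad L=\log m,\qquad \delta=\sqrt{d/m},\qquad s=h^2/2 .$$

### 2.2 RIP Conditions

The $A_i$ are independent symmetric Gaussian matrices, with $\langle A_i,D\rangle\sim N(0,\|D\|_F^2)$ for every symmetric $D$. It is standard that the rank-$2r$ RIP constant of $\mathcal A/\sqrt m$ is then of order $\delta$. If the data are rescaled to use this normalized operator, the bandwidth becomes $h/\sqrt m$.

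**Assumption 2.1.** Constants $\alpha\in(0,1/6)$, $\kappa\ge1$ and $R\ge5$ are fixed. The matrix $M^*$ has rank $r\le n/3$, with $\|M^*\|_F=1$ and $\lambda_1(M^*)\le\kappa\lambda_r(M^*)$. The $w_i$ are independent $N(0,\sigma^2)$ variables, independent of $\mathcal A$, with $0\le\sigma\le1$. Finally,
$$d\le m^{1-\alpha},\qquad m^\alpha/d\le h\le1 .$$

This assumption is in force throughout. Its range of bandwidths contains $\delta^{4/3}$ whenever $m\le d^2$, which includes the compressive case $m<n(n+1)/2$.

Constants $c,C>0$ depend only on $\alpha,\kappa,R$, and $m$ is large. "With high probability" means with probability tending to one as $m\to\infty$, uniformly in the other parameters.

### 2.3 A Lemma on Noise

**Lemma 2.2.** For every $z\in\mathbb R^m$:

- **(a)** $0\le\phi(z)\le L$, and changing $k$ coordinates of $z$ changes $\phi$ by at most $2kL/m$.
- **(b)** $\phi(z+\zeta)$ is holomorphic for complex $\|\zeta\|_\infty<h/(100\sqrt L)$, with modulus at most $2L$.
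- **(c)** $|\partial_i\phi(z)|\le C\sqrt L/(mh)$ and $\sum_j|\partial_i\partial_j\phi(z)|\le CL/(mh^2)$ for every $i$.

Appendix A contains the proof. The lemma limits the effect of a few exceptional residuals, however large they are.

## 3 Relationship Between the Kernel Loss and Its Population Limit

We treat the noise as one more coordinate. Write $w_i=-\sigma g_i$ with $g_i\sim N(0,1)$, and put
$$\mathbf a_i=(A_i,g_i),\qquad \mathbf e(M)=(M-M^*,\sigma),\qquad \mathbf A\mathbf e=(\langle\mathbf a_i,\mathbf e\rangle)_{i\le m}.$$
The $\mathbf a_i$ are standard Gaussian vectors, and $\hat g(M)=F(\mathbf e(M))$ for $F(\mathbf e)=\phi(\mathbf A\mathbf e)$. Let $\mathcal K_k$ be the set of pairs $(D,t)$ with $D$ symmetric of rank at most $kr$ and $t\in\mathbb R$. Let $\tau=\tau(\mathbf e)=(\|\mathbf e\|^2+s)^{1/2}$.

For $v\ge0$ and $b=v^2+vs+s^2$, define
$$\Lambda(x,v)=\frac12\log\frac{v+s}s+\frac{x^2}{2(v+s)}+1-\frac{v+s}{\sqrt b}\exp\Big(-\frac{sx^2}{2b}\Big).$$
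We split the loss into a smooth part and a remainder:
$$F=S-Q,\qquad S(\mathbf e)=\frac1m\sum_i\Lambda\big(\langle\mathbf a_i,\mathbf e\rangle,\|\mathbf e\|^2\big).$$
A Gaussian integral gives the population loss
$$\bar F(\mathbf e):=\mathbb ES(\mathbf e)=\frac12\log\frac{\tau^2}{s}+\frac{\|\mathbf e\|^2}{2\tau^2}.$$
It satisfies
$$\nabla\bar F(\mathbf e)=\gamma\,\mathbf e,\qquad \tau^{-2}\le\gamma\le C\tau^{-2},\qquad \|\nabla^2\bar F(\mathbf e)\|\le C\tau^{-2}.\tag{1}$$

**Theorem 3.1 (Smooth and rough parts).** With high probability, for all $\mathbf e\in\mathcal K_4$ with $\|\mathbf e\|\le R+2$ and all unit $\mathbf u\in\mathcal K_4$,
$$|\partial_{\mathbf u}^k(S-\bar F)(\mathbf e)|\le \frac{C\sqrt L\,\delta}{\tau^k}\quad(k=1,2),\qquad |\partial_{\mathbf u}^kQ(\mathbf e)|\le \frac{CL^{2+2k}\delta^2}{h^k}\quad(k=0,1,2).$$

The proof is in Appendix B. Since $\bar F$ is an increasing function of $\|M-M^*\|_F$, it has no spurious minima. The remainder $Q$ is small, but it varies on the short scale $h$.

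**Corollary 3.2 (Sublevel sets).** With high probability, for all $M,M_0\in\mathcal M$:

- **(A)** If $\|M_0\|_F\le2$ and $\hat g(M)\le\hat g(M_0)$, then $\|M\|_F\le5$.
- **(B)** If $\hat g(M)\le\hat g(M^*)$, then $\|M-M^*\|_F\le CL\delta(\sigma+h)$.

See Appendix B.3 for the proof. Thus a descent method started at norm at most $2$ stays in the ball of radius $R$, and global minimizers are accurate for every bandwidth in our range.

## 4 Main Result

**Theorem 4.1 (Critical bandwidth).** Each of the following holds with high probability.

- **(A) (Case $h\le\delta^{4/3}$.)** There are at least $m^{cnr}$ local minimizers $X$ whose products $XX^\top$ are at mutual distance at least $h$ and satisfy
$$\|XX^\top\|_F\le CL^{1/4}\sqrt h,\qquad\text{and hence}\qquad\|XX^\top-M^*\|_F\ge1-o(1).$$
- **(B) (Case $h\ge L^4\delta^{4/3}$.)** Every second-order critical point with $\|XX^\top\|_F\le R$ satisfies
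$$\|XX^\top-M^*\|_F\le C\sigma\Big(L\delta+\frac{L^{10}\sigma^3\delta^4}{h^3}\Big)\le\frac{C\sigma}{L^2}.$$
In particular, $XX^\top=M^*$ when $\sigma=0$.

Part (A) is proved in Appendix D and part (B) in Appendix C. The minimizers in (A) are spurious by Corollary 3.2. Hence the constant term in the bound of Song and Ma cannot be removed below the critical bandwidth, even for $w=0$, and can be removed above it.

### 4.1 Turning Point of the Bound

Here is an informal account of the exponent. Among $m^{\Theta(d)}$ candidate matrices, some have a residual histogram with a faint ripple of wavelength about $h$. The kernel estimate fits this ripple, which creates a well in the loss of depth about $\delta^2$ and width about $h$.

Such a well holds a minimum if the population loss drops by less than $\delta^2$ across it. Take a point of norm $t$ whose range is orthogonal to that of $M^*$. Moving a distance $h$ toward zero gains about $th$, while rotating by the same distance toward $M^*$ gains about $h^2/t$. The sum is smallest at $t=\sqrt h$, where it is of order $h^{3/2}$. The transition therefore occurs at $h^{3/2}\approx\delta^2$.

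### 4.2 MSE Loss Result Comparison

For noiseless data, a rank-$2r$ RIP constant below $1/2$ makes every second-order critical point of the MSE exact (Zhang, 2021). In Theorem 4.1(A) that constant tends to zero. On the same data, therefore, the MSE has no spurious minimum and the kernel loss has $m^{\Omega(nr)}$.

## 5 The Condition on $\delta$

**Corollary 5.1.** Let $\sigma=0$. With high probability, spurious local minimizers with $\|XX^\top\|_F\le R$

- exist if $\delta\ge h^{3/4}$, that is, if $m\le nr\,h^{-3/2}$;
- do not exist if $\delta\le h^{3/4}/L^3$, that is, if $m\ge L^6\,nr\,h^{-3/2}$.

This is Theorem 4.1 solved for $\delta$. No RIP constant independent of the bandwidth can suffice. For the classical density-estimation rate $h=m^{-1/5}$ (Silverman, 1986), spurious minima persist up to $m=(nr)^{10/7}$ and are absent once $m\ge L^9(nr)^{10/7}$. The MSE needs only $O(nr)$ measurements.

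## 6 Upper Bound Near the Ground Truth

A local guarantee survives well below the critical bandwidth.

**Theorem 6.1 (Local upper bound).** Let $h\ge L^5\delta^2$. With high probability, every critical point with $\|XX^\top-M^*\|_F\le\lambda_r(M^*)/2$ satisfies
$$\|XX^\top-M^*\|_F\le C\Big(\sqrt L\,\sigma\delta+\frac{L^4\sigma^2\delta^2}h\Big).$$

The proof is in Appendix C. Up to its logarithm, the first term is the minimax rate of matrix sensing (Candès and Plan, 2011). The second has no counterpart for the MSE.

## 7 Lower Bound for $\|M-M^*\|_F$

**Theorem 7.1 (Local lower bound).** Let $L\delta^2\le h\le m^{-\alpha}\sigma\delta$. With high probability there are at least $m^{cnr}$ local minimizers, with products at mutual distance at least $h$, such that
$$\frac{\sigma^2\delta^2}h\le\|XX^\top-M^*\|_F\le\frac{C\sigma^2\delta^2}h .$$

The proof is in Appendix D. The second term of Theorem 6.1 is thus sharp up to logarithms. Once $h$ is polynomially smaller than $\sigma\delta$, these local minimizers lose the minimax rate, although global minimizers keep it.

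## 8 Combined Loss

Song and Ma also propose the loss
$$\frac\lambda m\|\mathcal A(M)-y\|^2+(1-\lambda)\hat g(M).$$

**Corollary 8.1.** For each fixed $\lambda\in[0,1)$, Theorems 4.1, 6.1 and 7.1 hold for the combined loss, with constants that also depend on $\lambda$.

Appendix E gives the proof. Table 1 collects the results. For bounded rank, Theorem 4.1(B) places all second-order critical points of the ball in the region covered by Theorem 6.1.

**Table 1.** Errors of the kernel loss up to logarithms, for bounded $r$, $\sigma=1$ and $\|XX^\top\|_F\le R$.

| Bandwidth | Worst local minimizer | Global minimizer |
|---|---|---|
| $\delta\le h\le1$ | at most $\delta$ | at most $\delta$ |
| $L^4\delta^{4/3}\le h\le m^{-\alpha}\delta$ | of order $\delta^2/h$ | at most $\delta$ |
| $h\le\delta^{4/3}$ | of order $1$ | at most $\delta$ |

At the critical bandwidth, the worst error jumps from about $\delta^{2/3}$ to a constant.

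## 9 Conclusion

With Gaussian measurements, the kernel loss needs about $nr\,h^{-3/2}$ observations before its local minima of constant error disappear. Several questions remain. Our two bounds on the critical bandwidth differ by a factor $\log^4m$. The upper bounds assume Gaussian noise and a bounded region, and we do not treat $h<m^\alpha/(nr)$. We also do not determine how often a given algorithm ends at the minima we construct.

# Appendix

Besides textbook concentration inequalities, we use two published facts.

- **Covering** (Candès and Plan, 2011, Lemma 3.1). The $n\times n$ matrices of rank at most $k$ and unit Frobenius norm have an $\omega$-net of size at most $(9/\omega)^{(2n+1)k}$.
- **Bernstein's polynomial inequality.** If a polynomial $P$ of degree $N$ has $|P|\le1$ on $[-1,1]$, then $|P'(x)|\le N/\sqrt{1-x^2}$. Applying this again on $[-1/2,1/2]$ gives $|P''(0)|\le4N^2$.

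## A Proof of Lemma 2.2

Put $Z_i=\sum_jK(z_i-z_j)\in[1,m]$, so that $0\le\phi\le L$. Partition the line into intervals of length $h$. If an interval contains $N$ of the points, each of them has $Z_j\ge N/e$. Summing over intervals gives
$$\sum_jK(x-z_j)/Z_j\le C\qquad\text{for all real }x.\tag{2}$$

**(a)** Fix $i$. For $j\ne i$, the quantity $Z_j^-=Z_j-K(z_j-z_i)$ does not depend on $z_i$ and is at least $Z_j/2$. By (2),
$$0\le\sum_{j\ne i}\log(Z_j/Z_j^-)\le C.$$
Also $0\le\log Z_i\le L$. Changing $z_i$ therefore changes $m\phi$ by at most $L+C\le2L$.

**(b)** Let $x$ be real and let $\omega$ be complex with $|\omega|\le h/(50\sqrt L)$. If $|x|\le3h\sqrt L$, then
$$|K(x+\omega)-K(x)|\le K(x)/4,\qquad |K'(x+\omega)|\le C\sqrt L\,K(x)/h .$$
Otherwise $|K(x+\omega)|+h|K'(x+\omega)|\le Cm^{-4}$. So the sums $\tilde Z_i$ at $\tilde z=z+\zeta$ satisfy $|\tilde Z_i-Z_i|\le Z_i/2$. Their logarithms are holomorphic and differ from $\log Z_i$ by at most $\log2$.

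**(c)** On the same domain,
$$\partial_i\phi(\tilde z)=-\frac1m\sum_jK'(\tilde z_i-\tilde z_j)\big(\tilde Z_i^{-1}+\tilde Z_j^{-1}\big).$$
The bounds in (b) and (2) give $|\partial_i\phi(\tilde z)|\le C\sqrt L/(mh)$. Cauchy's estimate along each direction in $\{\pm1\}^m$ gives the second bound. ∎

## B Proof of Theorem 3.1

### B.1 The Remainder at a Fixed Point

Let $\mu=N(0,v)$ with $0<v\le(R+3)^2$, and let $\nu$ be a probability law with $\frac12\le d\nu/d\mu\le2$. Given $z\in\mathbb R^m$, define
$$p_\nu=K*\nu,\qquad \hat p=\frac1m\sum_jK(\cdot-z_j),\qquad \rho=\frac{\hat p}{p_\nu},\qquad T_\nu\psi(x)=\int\frac{K(x'-x)\psi(x')}{p_\nu(x')}\,d\nu(x'),$$
$$Q_\nu(z)=\frac1m\sum_i\log\rho(z_i)-\int(\rho-1)\,d\nu .$$
Fubini's theorem gives
$$\int\psi\rho\,d\nu=\frac1m\sum_jT_\nu\psi(z_j),\qquad\int T_\nu\psi\,d\nu=\int\psi\,d\nu.\tag{3}$$
Gaussian integration gives
$$p_\mu(x)=\sqrt{\frac s{v+s}}\,e^{-x^2/(2(v+s))},\qquad T_\mu1(x)=\frac{v+s}{\sqrt b}\,e^{-sx^2/(2b)}\le\frac2{\sqrt3}.$$
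Thus $\Lambda(\cdot,v)=-\log p_\mu+1-T_\mu1$. By (3), $Q(\mathbf e)=Q_\mu(\mathbf A\mathbf e)$ for $v=\|\mathbf e\|^2$. Also $T_\nu1\le4T_\mu1\le5$.

The next lemma adapts the likelihood-ratio method of Wong and Shen (1995), with an entropy bound of the kind used by Ghosal and van der Vaart (2001).

**Lemma B.1.** Let $z_1,\dots,z_m$ be independent with law $\nu$, and let $t\ge t_0:=dm^{-\alpha/2}$. With probability at least $1-Ce^{-t}$,
$$-CLt/m\le Q_\nu(z)\le Ct/m .$$

*Proof.* Note that $t_0\ge m^{\alpha/2}$. Each estimate below fails with probability at most $Ce^{-t}$.

*Tails.* Let $I=[-3\sqrt{vL},3\sqrt{vL}]$. Since $h\ge m^{2\alpha-1}$, we have $m^{-1}e^{-x^2/(2v)}\le p_\nu(x)\le1$. Also $1/m\le\hat p(z_i)\le1$. Hence $|\log\rho(z_i)|\le z_i^2/v$ whenever $z_i\notin I$.

Both $Y=\frac{z_1^2}{4v}1_{\{z_1\notin I\}}$ and $Y=T_\nu1_{I^c}(z_1)$ satisfy $\mathbb Ee^Y\le1+1/m$. For the first, integrate the Gaussian tail. The second lies in $[0,5]$ and has mean $\nu(I^c)\le m^{-4}$. By Markov's inequality and (3), the terms of $Q_\nu$ coming from $I^c$ total at most $Ct/m$ in absolute value.

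*Discretization.* The function $\hat p$ is entire, and $|\hat p|\le e^4$ within distance $2h$ of the real axis. Cover $I$ by $O(\sqrt L/h)$ intervals $[x_0-h,x_0+h]$. On each, take the Taylor polynomial of $\hat p$ in $(x-x_0)/h$ of degree $O(L)$, and round its coefficients to multiples of $m^{-10}$. This approximates $\hat p$ on $I$ within $m^{-9}$ by a member of a deterministic family of size $\exp(CL^{5/2}/h)\le e^{t_0}$.

Divide by $p_\nu\ge m^{-6}$, add $2m^{-2}$, and extend by $1$ outside $I$. We obtain a deterministic family $\mathcal N$ of at most $e^{t_0}$ bounded functions $q\ge m^{-2}$. For every sample, some $\hat q\in\mathcal N$ satisfies $\rho\le\hat q\le\rho+3m^{-2}$ on $I$.

Put $\Gamma(q)=\frac1m\sum_i\log q(z_i)-\int(q-1)\,d\nu$. Since $\rho(z_i)\ge1/m$, the tail estimate gives
$$|Q_\nu-\Gamma(\hat q)|\le Ct/m.$$

*Upper bound.* With $x=\int q\,d\nu$, we have $\mathbb Ee^{m\Gamma(q)}=(xe^{1-x})^m\le1$. A union bound gives $\Gamma(q)\le2t/m$ for all $q\in\mathcal N$.

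*Lower bound.* Let $H(q)=\int\frac{(q-1)^2}{q+1}d\nu$. For $x\ge m^{-2}$,
$$x^{-1/L}-1+\frac{x-1}L\le C\,\frac{(x-1)^2}{x+1}.$$
Indeed, the left side is at most $e^2$ for $x\le1/2$ and at most $x$ for $x\ge2$, and Taylor's theorem covers the rest. Therefore $\mathbb Ee^{-m\Gamma(q)/L}\le e^{CmH(q)}$. A union bound gives
$$\Gamma(q)\ge-CL\,(H(q)+t/m)\qquad\text{for all }q\in\mathcal N.$$

It remains to show $H(\hat q)\le Ct/m$. Let $\psi_q=(q-1)/(q+1)$, which vanishes outside $I$. Then $|T_\nu\psi_q|\le5$. Cauchy–Schwarz and (3) give $\int(T_\nu\psi_q)^2d\nu\le5\int\psi_q^2d\nu\le5H(q)$. By (3) and Bernstein's inequality for independent sums,
$$\int\psi_q(\rho-1)\,d\nu\le C\sqrt{H(q)t/m}+Ct/m\qquad\text{for all }q\in\mathcal N.$$
For $q=\hat q$ the left side is at least $H(\hat q)-3m^{-2}$, which finishes the proof. ∎

### B.2 Uniform Bounds

**Step 1: nets.** We have $\frac34(v+s)^2\le b\le(v+s)^2$. Along $v=\|\mathbf e+t\mathbf u\|^2$, the $k$th derivatives at $t=0$ of $\log(v+s)$ and $\log b$ are therefore $O(\tau^{-k})$. Also $s/b\le2\tau^{-2}$, and $x^je^{-x^2}$ is bounded for each $j$. The chain rule gives, for real $x,x'$ and $k=1,2$,
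$$\Big|\frac{d^k}{dt^k}\Lambda\big(x+tx',\|\mathbf e+t\mathbf u\|^2\big)\Big|_{t=0}\le \frac C{\tau^k}\Big(1+x'^2+\frac{x^2}{\tau^2}\Big).\tag{4}$$
For fixed $\mathbf e,\mathbf u$, it follows that $\tau^k\partial_{\mathbf u}^k(S-\bar F)(\mathbf e)$ is an average of independent centered variables with bounded subexponential norm. It is at most $C(\sqrt{t/m}+t/m)$ in modulus with probability $1-2e^{-t}$.

With high probability $\max_i\|\mathbf a_i\|\le m$. On that event, the gradient of $F$ and the first three derivatives of $S$ and $\bar F$ are bounded by a fixed power of $m$ on the ball of radius $R+3$. Bounded subsets of $\mathcal K_8$ have nets of any fixed inverse-polynomial mesh and size $e^{CdL}$.

Union bounds with $t=CdL$ now prove the assertion on $S-\bar F$. By Lemma B.1 they also give
$$|Q(\mathbf e)|\le CL^2\delta^2\qquad(\mathbf e\in\mathcal K_8,\ \|\mathbf e\|\le R+3).\tag{5}$$
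Chi-square tails, with a further union bound over index sets, give for all unit $\mathbf u\in\mathcal K_4$
$$\|\mathbf A\mathbf u\|^2\le2m,\qquad\max_{|J|=d}\sum_{i\in J}\langle\mathbf a_i,\mathbf u\rangle^2\le CdL.\tag{6}$$

**Step 2: removing large coordinates.** The rest is deterministic. Fix $\mathbf e,\mathbf u$ as in the theorem and let $z=\mathbf A\mathbf e$. Write $\mathbf A\mathbf u=\xi+\xi'$, where $\xi'$ keeps the $d$ entries of largest modulus, indexed by $J$. By (6),
$$\|\xi\|_\infty\le C\sqrt L,\qquad\|\xi'\|_2^2\le CdL,\qquad\|\xi'\|_1\le Cd\sqrt L,\qquad\sum_{i\in J}z_i^2\le CdL\tau^2 .$$
Set $t_1=ch/L$ with $c$ small, and define
$$\Phi(t)=\frac1m\sum_i\Lambda(z_i+t\xi_i,v(t))-\phi(z+t\xi),\qquad v(t)=\|\mathbf e\|^2+2t\langle\mathbf e,\mathbf u\rangle+t^2 .$$

The expressions $\Phi(t)$ and $Q(\mathbf e+t\mathbf u)$ differ only through the coordinates in $J$. Use Lemma 2.2(a), the inequality $|\Lambda(x,v)-\Lambda(0,v)|\le Cx^2/(v+s)$, and (5). They yield
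$$|\Phi(t)|\le CL^2\delta^2\qquad(-t_1\le t\le t_1).\tag{7}$$

Next we compare derivatives at $t=0$. By (4), the $k$th derivatives of the two $\Lambda$-sums differ by at most $CL\delta^2/\tau^k$. By Lemma 2.2(c), the first and second derivatives of the two $\phi$-terms differ by at most
$$\frac{C\sqrt L}{mh}\|\xi'\|_1\qquad\text{and}\qquad\frac{CL}{mh^2}\big(\|\xi\|_\infty\|\xi'\|_1+\|\xi'\|_2^2\big).$$
Here we bounded the operator norm of a symmetric matrix by its largest absolute row sum. Hence
$$|\partial_{\mathbf u}^kQ(\mathbf e)-\Phi^{(k)}(0)|\le CL^2\delta^2/h^k\qquad(k=1,2).\tag{8}$$

**Step 3: from values to derivatives.** For complex $|t|\le2t_1$, both $v(t)+s$ and $b$ stay within a factor $1+O(1/L)$ of their values at $0$, and $\|t\xi\|_\infty<h/(100\sqrt L)$. The exponential terms of $\Lambda$ are then bounded. Its quadratic terms have bounded average by (6), and its logarithmic term is $O(L)$. With Lemma 2.2(b), this shows that $\Phi$ is holomorphic on the disc and $|\Phi|\le CL$ there.

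The Taylor polynomial of $\Phi$ of degree $N=\lceil4L\rceil$ is therefore within $m^{-2}$ of $\Phi$ on $[-t_1,t_1]$. By (7) and Bernstein's polynomial inequality,
$$|\Phi^{(k)}(0)|\le C(N/t_1)^kL^2\delta^2\le CL^{2+2k}\delta^2/h^k .$$
Together with (8), this proves Theorem 3.1. ∎

### B.3 Proof of Corollary 3.2

Since $S(0)=\bar F(0)=0$, integrating Theorem 3.1 along rays gives $|F-\bar F|\le CL^2\delta=o(1)$ on its domain.

**(A)** The function $t\mapsto F(t\mathbf e)$ is nondecreasing for $t\ge0$, because every kernel value is nonincreasing. If $\|M\|_F>5$, then $\|\mathbf e(M)\|>4$, while $\|\mathbf e(M_0)\|^2\le10$. Scaling $\mathbf e(M)$ down to norm $4$ gives
$$\hat g(M)-\hat g(M_0)\ge\frac12\log\frac{16+s}{10+s}-o(1)>0.$$

**(B)** By (A), $\|M\|_F\le5$. Put $x=\|M-M^*\|_F/\sqrt{\sigma^2+s}$. Then $\bar F(\mathbf e(M))-\bar F(\mathbf e(M^*))\ge\frac12\log(1+x^2)$, so $x=o(1)$. Theorem 3.1 on the segment from $M^*$ to $M$ now gives $x^2/4\le C\sqrt L\,\delta x+CL^2\delta^2$. Thus $x\le CL\delta$. ∎

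## C Proofs of Theorems 4.1(B) and 6.1

**Lemma C.1.** Let $M,M'\in\mathcal M$ with $\operatorname{rank}M=r$, and let $\Pi$ be the orthogonal projection onto $\ker M$. Put $D=M'-M$ and $W=\Pi M'\Pi$. Then
$$\lambda_r(M)\operatorname{tr}W\le\|D-W\|_F\|D\|_F\le\|D\|_F^2 .$$

*Proof.* Use blocks adapted to the range and kernel of $M$. Write $M'=YY^\top$ with $Y=\binom{Y_1}{Y_2}\in\mathbb R^{n\times r}$. By polar decomposition we may take $Y_1$ symmetric. Then $\lambda_r(M)I\preceq M_{11}=Y_1^2-D_{11}$. Pairing with $Y_2^\top Y_2$ gives
$$\lambda_r(M)\operatorname{tr}W\le\|D_{21}\|_F^2+\|D_{11}\|_F\|W\|_F.$$
Cauchy–Schwarz finishes the proof, since $W$ is the lower right block of $D$. ∎

Work on the event of Theorem 3.1. Let $M=XX^\top$ have norm at most $R$, and put $E=M-M^*$, $\mathbf e=(E,\sigma)$ and $G=\nabla\hat g(M)$. We claim that, for symmetric $D$ of rank at most $2r$,
$$|\langle G-\gamma E,D\rangle|\le\gamma\eta\|D\|_F,\qquad\nabla^2\hat g(M)[D,D]\le\gamma B\|D\|_F^2,\tag{9}$$
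where
$$\eta=C\|\mathbf e\|\Big(\sqrt L\,\delta+\frac{L^4\|\mathbf e\|\delta^2}h\Big),\qquad B=C\Big(1+\frac{L^6\|\mathbf e\|^2\delta^2}{h^2}\Big).$$

The Hessian bound follows from (1) and Theorem 3.1, and so does the gradient bound when $\|\mathbf e\|\ge h$. Suppose $\|\mathbf e\|<h$. The function $F-\bar F$ is even, so its gradient vanishes at $0$. By polarization, its mixed second derivatives in unit directions of $\mathcal K_2$ are at most $C(\sqrt L\delta+L^6\delta^2)/h^2\le C\sqrt L\delta/h^2$ on the segment from $0$ to $\mathbf e$. Integrating along this segment proves (9).

Now let $X$ be critical, so that $GX=0$. If $X$ has rank $r$, define $W$ as in Lemma C.1 with $M'=M^*$. The matrix $E+W$ has rank at most $2r$ and is orthogonal to both $G$ and $W$. Taking $D=E+W$ in (9) gives
$$\|E+W\|_F\le\eta,\qquad\text{and so}\qquad\lambda_r(M)\operatorname{tr}W\le\eta\|E\|_F.\tag{10}$$

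**Proof of Theorem 6.1.** By Weyl's inequality, $\lambda_r(M)\ge\lambda_r(M^*)/2\ge\|E\|_F$. So $X$ has rank $r$, and (10) gives $\|W\|_F\le\eta$ and $\|E\|_F\le2\eta$. Since $h\ge L^5\delta^2$, we have $\eta\le o(1)(\|E\|_F+\sigma)$. Hence $\|\mathbf e\|\le2\sigma$, and substituting this into $\eta$ proves the theorem. ∎

**Proof of Theorem 4.1(B).** Second-order criticality says that, for every $U$,
$$2\langle G,UU^\top\rangle+\nabla^2\hat g(M)[XU^\top+UX^\top,XU^\top+UX^\top]\ge0 .$$
Take $U=zq^\top$, where $q$ is a unit right singular vector of $X$ for its smallest singular value.

If $Xq=0$, we get $G\succeq0$, so $\langle G,E\rangle=-\langle G,M^*\rangle\le0$. Otherwise take a unit vector $z\in\ker M$. Then $\|XU^\top+UX^\top\|_F^2=2\lambda_r(M)$, and (9) gives $z^\top Gz\ge-\gamma B\lambda_r(M)$. By (10),
$$\langle G,E\rangle=-\langle G,W\rangle\le\gamma B\lambda_r(M)\operatorname{tr}W\le\gamma B\eta\|E\|_F.$$

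In both cases, (9) with $D=E$ yields $\|E\|_F\le(1+B)\eta$. For $x=L^3\|\mathbf e\|\delta/h$, we have $\eta\le CL\delta\|\mathbf e\|(1+x)$ and $B=C(1+x^2)$. Therefore
$$\|E\|_F\le C\|\mathbf e\|\Big(L\delta+\frac{L^{10}\|\mathbf e\|^3\delta^4}{h^3}\Big).$$
The bracket is $O(L^{-2})$ when $h\ge L^4\delta^{4/3}$. Thus $\|\mathbf e\|\le2\sigma$, and the result follows. ∎

## D Proofs of Theorems 4.1(A) and 7.1

### D.1 Existence of Wells

Put $\ell=10\sqrt L\,h$ and $\beta=\alpha/45$. The *shell* of $M_0$ is $\{M\in\mathcal M:\|M-M_0\|_F=\ell\}$.

**Lemma D.1.** Let $\mathcal C\subset\mathcal M$ be a deterministic set of at least $e^{3\beta dL}$ matrices of Frobenius norm at most $2$, at mutual distance at least $3\ell$. Suppose that for every $M_0\in\mathcal C$, with $\mathbf e_0=\mathbf e(M_0)$, and every $M$ in its shell,
$$h\le m^{-\beta}\delta\|\mathbf e_0\|,\qquad|\langle M_0-M^*,M-M_0\rangle|\le\min\Big\{L^{4/5}\delta^2\|\mathbf e_0\|^2,\ \frac{\ell\|\mathbf e_0\|}2\Big\}.\tag{11}$$
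Then, with high probability, at least $e^{\beta dL}$ members of $\mathcal C$ lie within distance $\ell$ of $XX^\top$ for some local minimizer $X$.

We plant a ripple in the residuals and show that the planting cannot be detected. Transfer from a planted model is a known technique (Achlioptas and Coja-Oghlan, 2008). Gaussians modulated periodically along a hidden direction appear in Bruna et al. (2021), and second moments are applied to projections in Montanari and Zhou (2022).

*Proof.* Let $\varepsilon^2=\beta L\delta^2=o(1)$. For $M_0\in\mathcal C$, let $\mathbb P_{M_0}$ have density
$$\mathcal L_{M_0}=\prod_{i=1}^m\Big(1+\varepsilon\sin\frac{\langle\mathbf a_i,\mathbf e_0\rangle}h\Big)$$
with respect to the true law $\mathbb P$. This is a probability density because the sine is odd.

Fix a deterministic $hL^{-4}$-net inside the shell of $M_0$. By the covering bound we may take its size at most $e^{Cd\log L}$. Call $M_0$ *good* if $Q(\mathbf e_0)\ge\varepsilon^2/5$ and $Q(\mathbf e(M))\le C\sqrt L\,\delta^2$ at every point $M$ of this net.

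**Step 1: the planted center is deep.** Let $v=\|\mathbf e_0\|^2$ and $\mu=N(0,v)$. Under $\mathbb P_{M_0}$, the entries of $z=\mathbf A\mathbf e_0$ are independent with law $\nu=(1+\varepsilon f_1)\mu$, where $f_1(x)=\sin(x/h)$. Gaussian conditioning gives
$$\frac{p_\nu}{p_\mu}=1+\varepsilon f_2,\qquad f_2(x)=e^{-\theta/4}\sin\frac{\theta x}h,\qquad\theta=\frac v{v+s}.$$
By (3),
$$Q_\mu(z)-Q_\nu(z)=\frac1m\sum_iY(z_i),\qquad Y=\log(1+\varepsilon f_2)-T_\mu1+T_\nu1 .$$
Since $T_\nu1/T_\mu1=1+O(\varepsilon)$, we have $|Y|\le C\varepsilon$. Moreover $\int T_\nu1\,d\nu=1$ and $\int T_\mu1\,d\nu=\int(p_\nu/p_\mu)\,d\mu=1$. Hence
$$\int Y\,d\nu=\int(1+\varepsilon f_1)\log(1+\varepsilon f_2)\,d\mu=\varepsilon^2\int\Big(f_1f_2-\frac{f_2^2}2\Big)d\mu+O(\varepsilon^3).$$

We evaluate the integral with the identity
$$\mathbb E\big[\sin\langle\mathbf a,\mathbf u\rangle\sin\langle\mathbf a,\mathbf u'\rangle\big]=\tfrac12\big(e^{-\|\mathbf u-\mathbf u'\|^2/2}-e^{-\|\mathbf u+\mathbf u'\|^2/2}\big),\tag{12}$$
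valid for a standard Gaussian vector $\mathbf a$. By (11), $v/h^2\to\infty$, so $\theta\to1$ and $v(1-\theta)^2/h^2\to0$. The integral therefore tends to $\frac12e^{-1/4}-\frac14e^{-1/2}>0.23$.

The average of the $Y(z_i)$ has variance at most $C\varepsilon^2/m=o(\varepsilon^4)$. Lemma B.1 with $t=t_0$ gives $Q_\nu(z)\ge-CL\delta^2m^{-\alpha/2}=-o(\varepsilon^2)$ with high probability. Thus $Q(\mathbf e_0)=Q_\mu(z)\ge\varepsilon^2/5$ with $\mathbb P_{M_0}$-probability $1-o(1)$.

**Step 2: the ripple does not reach the shell.** Let $\mathbf e=\mathbf e(M)$ for a net point $M$. By (11), the cosine between $\mathbf e-\mathbf e_0$ and $\mathbf e_0$ is at most $1/2$ in modulus, and $\ell=o(\|\mathbf e_0\|)$. The distance from $\mathbf e_0$ to the line $\mathbb R\mathbf e$ is thus at least $\frac{\sqrt3}2\ell\|\mathbf e_0\|/\|\mathbf e\|\ge\ell/2$.

Under $\mathbb P$, it follows that
$$\Big|\mathbb E\Big[\sin\frac{\langle\mathbf a_i,\mathbf e_0\rangle}h\ \Big|\ \langle\mathbf a_i,\mathbf e\rangle\Big]\Big|\le e^{-\ell^2/(8h^2)}\le m^{-12}.$$
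So the law of $\mathbf A\mathbf e$ under $\mathbb P_{M_0}$ has density at most $2$ relative to its law under $\mathbb P$.

Apply Lemma B.1 to the Gaussian law with $t=d\sqrt L$. A union bound over the net has failure probability at most $Ce^{Cd\log L-d\sqrt L}=o(1)$. With Step 1, this gives $\mathbb P_{M_0}(M_0\text{ is good})=1-o(1)$, uniformly over $\mathcal C$.

**Step 3: the planting is undetectable.** Choose at least $2e^{\beta dL}$ disjoint groups in $\mathcal C$, each of size $\lceil e^{\beta dL}\rceil$. For one group $\mathcal G$, let $\bar{\mathcal L}$ be the average of its densities. By (12),
$$\mathbb E[\mathcal L_{M_0}\mathcal L_{M_1}]\le\exp\Big(\frac{m\varepsilon^2}2e^{-\|M_0-M_1\|_F^2/(2h^2)}\Big).$$
This is $1+o(1)$ for distinct members and $e^{\beta dL/2}$ for equal members. Therefore $\mathbb E(\bar{\mathcal L}-1)^2=o(1)$. If $\mathcal B$ is the event that $\mathcal G$ has no good member, then
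$$\mathbb P(\mathcal B)\le\mathbb E|\bar{\mathcal L}-1|+\frac1{|\mathcal G|}\sum_{M_0\in\mathcal G}\mathbb P_{M_0}(\mathcal B)=o(1).$$
By Markov's inequality, with high $\mathbb P$-probability at least half of the groups contain a good member.

**Step 4: a good point traps a minimum.** Work also on the event of Theorem 3.1. Let $M_0$ be good, and let $\mathbf e=\mathbf e(M)$ for any $M$ in its shell. The gradient bound for $Q$ extends the estimate on the net to $Q(\mathbf e)\le C\sqrt L\,\delta^2$.

By (11), $\|\mathbf e\|^2\ge(1-2L^{4/5}\delta^2)\|\mathbf e_0\|^2$. So (1) gives $\bar F(\mathbf e)-\bar F(\mathbf e_0)\ge-CL^{4/5}\delta^2$. Between $\mathbf e_0$ and $\mathbf e$, the function $S-\bar F$ changes by at most $C\ell\sqrt L\,\delta/\|\mathbf e_0\|\le CL\delta^2m^{-\beta}$. Altogether,
$$\hat g(M)-\hat g(M_0)=S(\mathbf e)-S(\mathbf e_0)+Q(\mathbf e_0)-Q(\mathbf e)\ge\Big(\frac\beta5-o(1)\Big)L\delta^2>0 .$$
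The minimum of $\hat g$ over the compact set $\{M\in\mathcal M:\|M-M_0\|_F\le\ell\}$ is therefore attained off the shell. By continuity of $X\mapsto XX^\top$, any factor of that matrix is a local minimizer. ∎

### D.2 Choice of the Candidates

Let $n'=n-2r\ge\max\{r,n/3\}$ and $\omega=m^{-\alpha/4}$. There is a set $\mathcal V\subset\mathbb R^{n'\times r}$ of size at least $e^{3\beta dL}$ such that
$$\|V\|_2\le3,\qquad\|V\|_F\ge\sqrt r/2,\qquad\|V-V'\|_F\ge\omega\sqrt r\quad(V\ne V').$$
Indeed, a matrix with independent $N(0,1/n')$ entries meets the first two conditions with probability at least $1/2$. By the maximum of its density and the volume of a ball, it lies in any given ball of radius $\omega\sqrt r$ with probability at most $(2\omega)^{n'r}$. A maximal separated set therefore has at least $\frac12(2\omega)^{-n'r}\ge e^{\alpha dL/15}$ elements.

Choose coordinates with blocks of sizes $r,r,n'$ in which $M^*=\operatorname{diag}(\Sigma,0,0)$. The eigenvalues of $\Sigma$ lie between $1/(\kappa\sqrt r)$ and $\kappa/\sqrt r$.

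**Proof of Theorem 4.1(A).** For $V\in\mathcal V$, let
$$M_V=\sqrt{\ell/r}\;YY^\top,\qquad Y^\top=\begin{pmatrix}0&I&V^\top\end{pmatrix}.$$
Then $\lambda_r(M_V)\ge\sqrt{\ell/r}$, $\|M_V\|_F\le10\sqrt\ell$ and $M_VM^*=0$. In particular $\|\mathbf e(M_V)\|\ge1$. Since $\ell\le10\sqrt L\,m^{-2\alpha/3}$, distinct candidates are at distance at least $\omega\sqrt\ell\ge3\ell$. Also $h\le\delta^{4/3}\le m^{-\alpha/6}\delta$.

Let $M$ lie in the shell of $M_V$, and let $W$ be the compression of $M$ to $\ker M_V$. Lemma C.1 gives $\operatorname{tr}W\le\sqrt r\,\ell^{3/2}$. Hence
$$0\le\langle M^*,M-M_V\rangle=\langle M^*,W\rangle\le\kappa\ell^{3/2}.$$
Using $h^{3/2}\le\delta^2$, we obtain
$$|\langle M_V-M^*,M-M_V\rangle|\le(10+\kappa)\ell^{3/2}\le CL^{3/4}\delta^2 .$$
As $\ell\to0$, condition (11) holds. Lemma D.1 gives $m^{\beta d}$ local minimizers. Their products have norm at most $11\sqrt\ell$ and mutual distance at least $\ell$. ∎

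**Proof of Theorem 7.1.** Put $\Delta=\sigma^2\delta^2/h$. The hypotheses give $\Delta\le\sigma/L$ and $\ell/\Delta\le10\sqrt L\,m^{-2\alpha}$. For $V\in\mathcal V$, let
$$M_V=Y\Sigma Y^\top,\qquad Y^\top=\begin{pmatrix}I&0&4\kappa\Delta V^\top\end{pmatrix}.$$
The lower left block of $M_V$ is $4\kappa\Delta V\Sigma$. It shows that $\|M_V-M^*\|_F\ge2\Delta$, and that distinct candidates are at distance at least $4\Delta\omega\ge3\ell$. Also $\|M_V-M^*\|_F\le C\Delta$, because $\|V\|_2\le3$.

We have $\|\mathbf e(M_V)\|\ge\sigma$, which gives the first condition in (11). On the shell,
$$|\langle M_V-M^*,M-M_V\rangle|\le C\Delta\ell\le C\min\{\sqrt L\,\sigma^2\delta^2,\ \sigma\ell/L\},$$
which gives the second. Lemma D.1 applies, and $\ell\le\Delta$ yields the stated errors. ∎

## E Proof of Corollary 8.1

Divide the combined loss by $1-\lambda$ and put $\lambda'=\lambda/(1-\lambda)$. This adds $\lambda'\|\mathbf A\mathbf e\|^2/m$ to both $F$ and $S$, adds $\lambda'\|\mathbf e\|^2$ to $\bar F$, and leaves $Q$ unchanged.

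Since $\tau\le C$ on the region considered, (1) remains true with $\gamma+2\lambda'$ in place of $\gamma$. For the same reason, (4) remains true for $\Lambda(x,v)+\lambda'x^2$. Theorem 3.1 therefore holds for the new decomposition. Appendices C and D use only that theorem, (1), the evenness of $F-\bar F$, and properties of $Q$. They apply without change. ∎
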